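\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\atk}{AT$_k$\xspace}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\sgn}{\operatorname{sign}}

\title{A Counting Proof of the Error Bound for Average Top-$k$ SVM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short and elementary proof of the main theorem of Fan, Lyu, Ying and Hu (2017), which bounds the excess misclassification error of the average top-$k$ support vector machine (\atk-SVM). The theorem is obtained with its original hypotheses and constants. We show that, with high probability, fewer than $k$ training examples have either a purely random label or a small margin, and we carry this fact over to the population by counting held-out sets. The argument needs no uniform convergence and no estimate of the learned margin parameter.
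\end{abstract}

\section{Introduction}

A supervised learning method has to combine the losses on its $n$ training examples into one objective. Fan, Lyu, Ying and Hu \cite{fan} proposed to average the $k$ largest of them. With the hinge loss and a kernel regularizer, this gives the \atk-SVM. Their main theorem \cite[Theorem 2]{fan} concerns the case where $k/n$ exceeds the best hinge risk in the hypothesis space by about $\mu$. It says that the excess misclassification error is then at most $\mu$, up to an approximation error and a sampling error.

The proof in \cite{fan} works with the learned function $f_\bz$ and an auxiliary margin parameter $\rho_\bz$. It bounds $\rho_\bz$ from below in order to place $f_\bz/\rho_\bz$ in a fixed ball. It then proves uniform convergence of the hinge risk on that ball, using McDiarmid's inequality, symmetrization, the contraction principle and an estimate of Rademacher averages. A comparison inequality of Zhang \cite{zhang} finally converts hinge risk into misclassification error.

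In this work, we replace that chain by a counting argument. The sum of the $k$ largest losses dominates the sum of any $k$ losses, so a function with a small objective cannot have $k$ examples whose mean margin is close to zero. This limits the number of ``weak'' training examples. The solution hardly moves when a few examples are exchanged, so the same limit controls the chance that a batch of new examples is entirely weak. Markov's inequality then gives the theorem.

Our contributions are the following.
\begin{itemize}
\item We prove the theorem directly from the top-$k$ objective, without any of the steps in the chain above. Beyond elementary convexity and probability, the only result we quote is Hoeffding's inequality for real random variables.
\item We obtain the constants exactly as stated in \cite{fan}. The calculation printed there ends with the term $\frac1n+\frac{2C_{\kappa,\cH}}{\sqrt n\mu}$ where the statement has $\frac{1+C_{\kappa,\cH}}{\sqrt n\mu}$.
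\end{itemize}
Complete proofs are in Appendix \ref{sec:proofs}, and Section \ref{sec:related} credits the ideas that we borrow.

\section{Formulation and Interpretation}

Let $\cH_K$ be the reproducing kernel Hilbert space of a kernel $K$ on $\cX$, with norm $\|\cdot\|_K$ and with $\kappa=\sup_\x\sqrt{K(\x,\x)}\in(0,\infty)$. Write $K_\x=K(\x,\cdot)$ and $[a]_+=\max(a,0)$. Given $C>0$, $1\le k\le n$ and a sample $\bz=\{(\x_i,y_i)\}_{i=1}^n$ with $y_i\in\{\pm1\}$, the \atk-SVM returns a minimizer $(f_\bz,\rho_\bz)$ of
\begin{equation}\label{eq:svm}
J_\bz(f,\rho)=\frac1n\sum_{i=1}^n[\rho-y_if(\x_i)]_+-\frac kn\rho+\frac1{2C}\|f\|_K^2,\qquad f\in\cH_K,\quad 0\le\rho\le1 .
\end{equation}

\noindent\textbf{Top-$k$ form.} Let $\ell_i(f)=[1-y_if(\x_i)]_+$, and let $\ell_{[1]}(f)\ge\dots\ge\ell_{[n]}(f)$ be these losses in decreasing order. Then $f_\bz$ is the unique minimizer of the strongly convex function
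\begin{equation}\label{eq:topk}
F_\bz(f)=\frac1n\sum_{i=1}^k\ell_{[i]}(f)+\frac1{2C}\|f\|_K^2 .
\end{equation}
This is how \eqref{eq:svm} arises in \cite{fan}, and we recall the reason. For $\lambda=1-\rho\ge0$,
\[
k\lambda+\sum_{i=1}^n[\rho-y_if(\x_i)]_+=k\lambda+\sum_{i=1}^n[\ell_i(f)-\lambda]_+\ge\sum_{i=1}^k\ell_{[i]}(f),
\]
with equality at $\lambda=\ell_{[k]}(f)$. Hence $F_\bz(f)=\frac kn+\min_{\rho\le1}J_\bz(f,\rho)$. Allowing $\rho<0$ in \eqref{eq:svm} does not change the minimizers, since for such $\rho$ we have $J_\bz(f,\rho)>0=J_\bz(0,0)$. We shall not need $\rho$ again.

\medskip
\noindent\textbf{Stability.} A single example affects only one of the $k$ losses summed in \eqref{eq:topk}. This has the following consequence.

\begin{lemma}\label{lem:stab}
If $\bz'$ is obtained from $\bz$ by replacing at most $m$ examples, then $|f_\bz(\x)-f_{\bz'}(\x)|\le2\kappa^2Cm/n$ for every $\x\in\cX$.
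\end{lemma}

\section{Statistical Analysis}

We first state the error bound, and then describe the examples that our proof counts.

\subsection{Error Bound of \atk-SVM}

Let the examples be drawn independently from a distribution on $\cX\times\{\pm1\}$, with the usual measurability conventions. Classifiers take values in $\{\pm1\}$, and $\sgn(0)$ may be either sign. The error of a classifier $g$ is $\cR(g)=\Pr(g(\x)\ne y)$. With $\eta(\x)=\Pr(y=1\mid\x)$, the Bayes rule $f_c=\sgn(\eta-\frac12)$ has error $\cR^*=\EX\min(\eta(\x),1-\eta(\x))$.

Write $\cE_h(f)=\EX[1-yf(\x)]_+$ for the hinge risk. As in \cite{fan}, we assume that it has a minimizer $f_\cH$ over $\cH_K$ and that $\cE_h(f_\cH)<1$. Since $f_c$ takes the values $\pm1$, the approximation error is
\[
\cA(\cH_K)=\cE_h(f_\cH)-\cE_h(f_c)=\cE_h(f_\cH)-2\cR^* .
\]

\begin{theorem}[Theorem 2 of \cite{fan}]\label{thm:main}
Let $\varepsilon\in(0,1]$, $\mu\in(0,1-\cE_h(f_\cH))$ and $k=\lceil n(\cE_h(f_\cH)+\mu)\rceil$. Put $C_{\kappa,\cH}=\kappa(2\sqrt{2C}+4\|f_\cH\|_K)$. The solution of \eqref{eq:svm} satisfies
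\[
\Pr\Bigl\{\cR(\sgn(f_\bz))-\cR^*\ge\mu+\cA(\cH_K)+\varepsilon+\frac{1+C_{\kappa,\cH}}{\sqrt n\,\mu}\Bigr\}
\le2\exp\Bigl(-\frac{n\mu^2\varepsilon^2}{(1+C_{\kappa,\cH})^2}\Bigr).
\]
\end{theorem}

From now on we abbreviate
\[
\nu=\cE_h(f_\cH)+\mu,\qquad \delta=\frac{\mu}{1+C_{\kappa,\cH}},\qquad\text{so that}\quad k-1<n\nu\le k\le n .
\]

\subsection{Weak Examples}

We may suppose that each label is generated in two stages. Given $\x$, mark the example \emph{noisy} with probability $2\min(\eta(\x),1-\eta(\x))$, and \emph{clean} otherwise. A noisy example is labeled by a fair coin, and a clean one by $f_c(\x)$. This produces the correct distribution of $(\x,y)$. The marks travel with the examples in our analysis, but the algorithm does not see them.

Call an example \emph{$t$-weak for $f$} if it is noisy or $yf(\x)\le t$. Let $q(f)$ be the probability that a new example is $0$-weak for $f$. Noisy examples have probability $2\cR^*$, and every classifier errs on half of that mass. Therefore
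\[
\cR(\sgn(f))+\cR^*=\Pr(\text{noisy})+\Pr\bigl(\text{clean and }\sgn(f(\x))\ne y\bigr)\le q(f).
\]
Subtracting $\nu=\mu+\cA(\cH_K)+2\cR^*$ gives
\begin{equation}\label{eq:reduce}
\cR(\sgn(f))-\cR^*-\mu-\cA(\cH_K)\le q(f)-\nu .
\end{equation}
So we need to show that $q(f_\bz)$ is unlikely to be much larger than $\nu\approx k/n$. The next lemma is the corresponding statement for the training sample.

\begin{lemma}\label{lem:few}
In the setting of Theorem \ref{thm:main}, let $\theta=2\kappa^2C\delta^2n/k$. With probability at least $1-3e^{-n\delta^2}$, fewer than $k$ examples of $\bz$ are $\theta$-weak for $f_\bz$.
\end{lemma}

To pass to the population, we hold out $m$ out of $n+m$ examples and ask whether all of them are $0$-weak for the function trained on the rest. By Lemma \ref{lem:stab}, the held-out sets for which this happens, and for which Lemma \ref{lem:few} does not fail, all lie inside a single set of fewer than $k+m$ examples. This bounds the $m$-th moment of $q(f_\bz)$ on the event of Lemma \ref{lem:few}. Appendix \ref{sec:mainproof} gives the argument in full.

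\section{Related Works}\label{sec:related}

Theorem \ref{thm:main} is due to \cite{fan}, whose proof is the only earlier one we have seen. We keep one idea from it: the solution is compared with a multiple of $f_\cH$, whose empirical risk is controlled by Hoeffding's inequality \cite{hoeffding}. The variational formula for a top-$k$ sum is from \cite{ogryczak}. Lemma \ref{lem:few} is related to the $\nu$-property of the $\nu$-SVM \cite{scholkopf}, which bounds the fraction of margin errors by $\nu$. The role of the level $2\cR^*$ in choosing $\nu$ was identified by Steinwart \cite{steinwart}. Writing a random label as a mixture of a fair coin and the Bayes label is a standard device.

Deriving stability from strong convexity, as in Lemma \ref{lem:stab}, follows Bousquet and Elisseeff \cite{bousquet}. General tail bounds for stable algorithms are proved in \cite{feldman,bkz,nguyen}, and we do not use them. Expressing a moment of the error as an expected proportion of held-out sets is also a known technique. Campi and Garatti \cite{campi} use it for random convex programs. Closest to our setting, Hanneke and Kontorovich \cite{hanneke} use it for the hard-margin SVM on separable samples, and count the held-out sets by an entropy induction. Here stability makes the count immediate, and treating noisy examples as weak turns it into a bound relative to the Bayes error. The vector inequality \eqref{eq:vector} and its proof through $\cosh$ are a special case of the work of Pinelis \cite{pinelis}.

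\section{Discussion}

We have derived the error bound of the \atk-SVM from the fact that $k$ limits the number of weak examples. The proof gives slightly more. For any $u\ge2\delta^2$, we may take $m=\lfloor n\delta^2\rfloor$ in \eqref{eq:tail} below and obtain
\[
\Pr\bigl\{\cR(\sgn(f_\bz))-\cR^*\ge\mu+\cA(\cH_K)+u\bigr\}\le3e^{-n\delta^2}+e^{-\lfloor n\delta^2\rfloor u/2},
\]
the cases $m=0$ and $\nu+u>1$ being trivial. In this range the exponent is linear, rather than quadratic, in the deviation. Our argument is tied to the hinge loss through the equality $\cE_h(f_c)=\Pr(\text{noisy})$. We do not know whether an equally short count is available for other individual losses.

\appendix
\section{Proofs}\label{sec:proofs}

Replacing $(K,C)$ by $(K/\kappa^2,\kappa^2C)$ multiplies all norms by $\kappa$ and leaves $F_\bz$, $\kappa^2C$ and $C_{\kappa,\cH}$ unchanged. We therefore assume $\kappa=1$ and drop the subscript on the norm, so that $|f(\x)|\le\|f\|$.

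\subsection{Proof of Lemma \ref{lem:stab}}

By the triangle inequality, it suffices to treat $m=1$. Let $\ell(f)$ and $\ell'(f)$ be the losses of the two exchanged examples. Let $\tau(f)$ be the $k$-th largest of the $n-1$ common losses, with $\tau=0$ if $k=n$. All three functions are $1$-Lipschitz. The $k$ largest losses on $\bz$ consist of the $k-1$ largest common losses and $\max(\ell,\tau)$, and likewise for $\bz'$. Hence
\[
D=F_\bz-F_{\bz'}=\tfrac1n\bigl(\max(\ell,\tau)-\max(\ell',\tau)\bigr)
\]
is $\frac2n$-Lipschitz. Strong convexity gives $F_\bz(f_{\bz'})-F_\bz(f_\bz)\ge\frac1{2C}\|f_\bz-f_{\bz'}\|^2$. Adding the same inequality with $\bz$ and $\bz'$ interchanged, we get
\[
\tfrac1C\|f_\bz-f_{\bz'}\|^2\le D(f_{\bz'})-D(f_\bz)\le\tfrac2n\|f_\bz-f_{\bz'}\| .
\]
Thus $\|f_\bz-f_{\bz'}\|\le2C/n$. \qed

\subsection{Proof of Lemma \ref{lem:few}}

We use two tail bounds, valid for $t>0$. Hoeffding's inequality \cite{hoeffding} states that the average of $n$ i.i.d.\ variables in an interval of length $2M$ exceeds its mean by $Mt$ or more with probability at most $e^{-nt^2/2}$. Its vector analogue, for independent fair signs $\sigma_i$ and Hilbert space vectors with $\|v_i\|\le1$, is
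\begin{equation}\label{eq:vector}
\Pr\Bigl\{\Bigl\|\frac1n\sum_{i=1}^n\sigma_iv_i\Bigr\|\ge t\Bigr\}\le2e^{-nt^2/2}.
\end{equation}
To verify \eqref{eq:vector}, note that $\cosh\sqrt r=\sum_j r^j/(2j)!$ is convex for $r\ge0$. So for given $\|a\|$ and $\|b\|$, the mean $\EX\cosh\|a+\sigma_1b\|$ is even and convex in $\langle a,b\rangle$. It is thus at most its value $\cosh\|a\|\cosh\|b\|$ for parallel vectors. By induction $\EX\cosh\|t\sum_i\sigma_iv_i\|\le(\cosh t)^n\le e^{nt^2/2}$, and Markov's inequality at the level $\cosh(nt^2)\ge e^{nt^2}/2$ gives \eqref{eq:vector}.

\medskip
Put $M=(1+C_{\kappa,\cH})/4$, so that $\|f_\cH\|\le M$, $C\le2M^2$ and $\mu=4M\delta$. Let $W=\frac1n\sum_{i\text{ noisy}}y_iK_{\x_i}$. The losses $\ell_i(f_\cH)$ lie in $[1-M,1+M]$. Given the inputs and the marks, the labels in $W$ are independent fair signs. Taking $t=\sqrt2\,\delta$ in both tail bounds, we have with probability at least $1-3e^{-n\delta^2}$ that
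\begin{equation}\label{eq:good}
\frac1n\sum_{i=1}^n\ell_i(f_\cH)\le\cE_h(f_\cH)+\sqrt2M\delta\qquad\text{and}\qquad\|W\|\le\sqrt2\,\delta .
\end{equation}

Assume \eqref{eq:good}, and let $s=2C\delta/M\le\mu<1$. Convexity gives $\ell_i(sf_\cH)\le1-s+s\ell_i(f_\cH)$. Since losses are nonnegative and $k/n\ge\cE_h(f_\cH)+4M\delta$,
\[
F_\bz(sf_\cH)-\frac kn\le s\Bigl(\frac1n\sum_{i=1}^n\ell_i(f_\cH)-\frac kn\Bigr)+\frac{s^2M^2}{2C}
\le-2(4-\sqrt2)C\delta^2+2C\delta^2<-3C\delta^2 .
\]
Now let $f$ be any function whose set $B$ of $\theta$-weak training examples has $|B|\ge k$. This set consists of all the noisy examples and some clean ones with margin at most $\theta$. Hence $\sum_{i\in B}y_if(\x_i)\le n\|W\|\|f\|+|B|\theta$. The average of the $k$ largest losses is at least the average of $1-y_if(\x_i)$ over $B$, so
\[
F_\bz(f)-\frac kn\ge-\frac{k\theta}n-\|W\|\|f\|+\frac{\|f\|^2}{2C}\ge-2C\delta^2-\frac C2\|W\|^2\ge-3C\delta^2 .
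\]
Thus $F_\bz(f)>F_\bz(sf_\cH)$, and $f$ is not the minimizer $f_\bz$. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:mainproof}

By \eqref{eq:reduce}, it suffices to bound $\Pr\{q(f_\bz)\ge\nu+u\}$ for $u=\varepsilon+1/(\sqrt n\,\delta)$. We may assume $\nu+u\le1$, since otherwise this probability is zero.

\medskip
\noindent\textbf{Counting held-out sets.} This step applies to any $u\in(0,1-\nu]$ and any positive integer $m$ with
\begin{equation}\label{eq:m}
mk\le n^2\delta^2\qquad\text{and}\qquad m\le nu/2 .
\end{equation}
The first condition says that $2Cm/n\le\theta$. Let $G$ be the event that fewer than $k$ examples of $\bz$ are $\theta$-weak for $f_\bz$.

Draw $n+m$ independent marked examples. For each set $T$ of $m$ indices, let $f_T$ be the function trained on the other $n$ examples; it does not depend on their order. Call $T$ \emph{special} if those $n$ examples satisfy $G$ and every example in $T$ is $0$-weak for $f_T$. By independence, each $T$ is special with probability $\EX[q(f_\bz)^m\mathbb I_G]$.

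Suppose that there is a special set, and fix one, $T_0$. Among all $n+m$ examples, at most $k-1+m$ are $\theta$-weak for $f_{T_0}$. Every special set $T$ lies among these, because $|f_T-f_{T_0}|\le2Cm/n\le\theta$ pointwise by Lemma \ref{lem:stab}. So there are never more than $\binom{k-1+m}m$ special sets. Taking expectations,
\[
\EX[q(f_\bz)^m\mathbb I_G]\le\binom{k-1+m}m\Big/\binom{n+m}m=\prod_{j=1}^m\frac{k-1+j}{n+j}\le\Bigl(\nu+\frac u2\Bigr)^m .
\]
As $\nu+u\le1$, we have $(\nu+u/2)/(\nu+u)\le1-u/2\le e^{-u/2}$. Lemma \ref{lem:few} and Markov's inequality now give
\begin{equation}\label{eq:tail}
\Pr\{q(f_\bz)\ge\nu+u\}\le3e^{-n\delta^2}+e^{-mu/2}.
\end{equation}

\noindent\textbf{Choosing $m$.} Since $\mu<1-\cE_h(f_\cH)\le\|f_\cH\|$, we have $\delta\le\frac14$. Our value of $u$ satisfies $n\delta^2u^2\ge1+n\delta^2\varepsilon^2$ and $u\le1$, so $n\delta^2u\ge1$ and $n\ge16$. Hence there is an integer $m$ with
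\[
2n\delta^2u\le m\le3n\delta^2u .
\]
It satisfies \eqref{eq:m}, because $uk/n\le u\nu+\frac1n\le\frac14+\frac1{16}<\frac13$ and $3\delta^2<\frac12$. For this $m$, the right side of \eqref{eq:tail} is at most
\[
4e^{-n\delta^2u^2}\le\frac4e\,e^{-n\delta^2\varepsilon^2}\le2\exp\Bigl(-\frac{n\mu^2\varepsilon^2}{(1+C_{\kappa,\cH})^2}\Bigr),
\]
which is the required bound. \qed

\end{document}
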